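# STOCHASTIC APPROXIMATION WITH AN UNKNOWN ROUGH ERROR DENSITY; THE BEST EXPONENT

Claude

*Autonomous unpublished manuscript*

Fabian (1973) showed that, for regular symmetric errors, the Fisher information determines how accurately a root can be found, even if the error density $g$ is unknown. This paper treats symmetric Hölder continuous densities, with no condition on shape, tails or Fisher information. The part of the information is taken by the integrals

$$I_q(g)=\iint_{|x-y|\le1}\frac{|g^{1/2}(x)-g^{1/2}(y)|^{2q}}{|x-y|^{4-q}}\,dx\,dy,\qquad 1<q<2 .$$

Suppose one of them is finite, and let $q^*$ be the infimum of such $q$. After an arbitrarily small random change of variable in $g$, which preserves $q^*$, no procedure has a rate $n^{-r}$ with $r>q^*/2$. One procedure, which does not use $g$, attains every $r<q^*/2$ for almost every such change, along a sequence of sample sizes. If $g$ satisfies a scaling condition, it does so for $g$ itself and for all sample sizes.

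## 1. Introduction

A number $\theta$ is to be found from noisy values of a function $f$ which changes sign at $\theta$, the points of observation being chosen sequentially (Robbins and Monro (1951)). Suppose the errors have a symmetric density $g$ with Fisher information $I(g)$. Anbar (1973) and Abdelhamid (1973) reached the Cramér–Rao bound by transforming the observations with $-g'/g$. Fabian (1973) reached it without knowing $g$, provided $g$ is smooth and unimodal and $I(g)<\infty$.

The case $f(x)=x-\theta$ is the location problem of Stein (1956). There Stone (1975) needed only symmetry. If $I(g)=\infty$, his theorem says that the error is of smaller order than $n^{-1/2}$, but not how small it can be made.

For known $g$ the answer is classical. If the squared Hellinger distance between $g$ and its shift by $t$ has exact order $t^\alpha$, the best rate is $n^{-1/\alpha}$ (Le Cam (1973), Ibragimov and Has'minskii (1981)).

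For unknown $g$ there are results in both directions. Gupta, Lee and Price (2023) attain the information of a smoothed density. The known-density rate is attained up to logarithms by Kao, Xu and Zhang (2024) for many laws of compact support, and by Compton and Valiant (2025) for mixtures of symmetric log-concave laws. Wang and Gao (2026) attain it up to constants for symmetric log-concave laws. On the other hand, Compton and Valiant show, with step densities depending on $n$, that it cannot be attained uniformly over symmetric unimodal laws. Earlier, Castillo and Cator (2011) found a loss of rate over classes of irregular symmetric signals in Gaussian white noise.

Our purpose is to give a formula for the best exponent at an individual density of arbitrary shape. A lower bound cannot concern one density alone, since a procedure may be built for it. We therefore compose $g$ with a random change of variable whose derivative is as close to 1 as we please. This keeps the irregularities of $g$ and only hides their exact positions.

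If $q^*<2$, the best exponent is then $q^*/2$. The lower bound applies even to procedures which know $g$ and $f$ up to the change of variable and the value of $\theta$. The upper bound is attained, along a sequence of sample sizes, by a procedure which knows neither. The condition $q^*<2$ holds whenever $\alpha>1$. For $1<\alpha<2$ we obtain a necessary and sufficient condition for the exponent $1/\alpha$ to survive: the uniform Hölder exponent of $g^{1/2}$ must have its least possible value, $(\alpha-1)/2$. The results concern exponents, not constants or logarithmic factors.

The formula can be understood as follows. A change of $g^{1/2}$ by $\delta$ over a distance $w$ is visible in $n$ observations if $nw\delta^2$ is large. Together with its mirror image it locates the center within $w$, and $k$ such changes locate it within $wk^{-1/2}$. The number $q^*$ measures the growth of $k/w^2$ with $n$. The lower bound shows that, if $q^*<2$, the invisible changes cannot improve the exponent, however many they are.

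Section 2 contains the assumptions, Section 3 the information inequality and two lemmas on the visible changes, Section 4 the main theorem and the procedure, and Section 5 consequences and examples.

## 2. Basic assumptions and notation

The letters $c,C$ denote positive constants which may change from line to line. They may depend on $g$ and on fixed parameters such as $q,\eta,\varepsilon$. We write $\operatorname{osc}(u;J)=\sup_Ju-\inf_Ju$, and $\|P-Q\|$ for the $L_1$ distance of two laws. Formula (1) of item (2.3) is cited elsewhere as (2.3.1).

**(2.1) ASSUMPTION.** The function $f$ is Borel measurable, and for every $R$ there is a $d>0$ such that $(x-\theta)f(x)\ge d(x-\theta)^2$ for $|x-\theta|\le R$.

**(2.2) ASSUMPTION.** The $i$th observation is $Y_i=f(x_i)+V_i$. The point $x_i$ is chosen from the earlier observations, possibly with randomization. The error $V_i$ is independent of $x_i$ and of the past. Its density $g$ is even and satisfies, uniformly on the line, a Hölder condition of some positive order.

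The estimate after $n$ observations is denoted by $X_n$. We put $u=g^{1/2}$; this function is bounded and is also Hölder continuous.

**(2.3) THE INDEX.** With $I_q$ as in the summary, let

$$q^*=\inf\{q\in(1,2);\ I_q(g)<\infty\},$$

and $q^*=2$ if the set is empty. Since $u$ is bounded, $I_q$ is finite for all $q\in(q^*,2)$.

For $0<w\le1$ the intervals $[jw,(j+1)w]$, $j$ an integer, are the *$w$-cells*. Let $k(w,\delta)$ be the number of $w$-cells $J$ with $\operatorname{osc}(u;J)\ge\delta$, and put

$$S_q(w)=\sum_J\big(w\operatorname{osc}(u;J)^2\big)^q .$$

The inequality of Garsia, Rodemich and Rumsey (1970) states that, for continuous $u$, $p\ge1$ and $b>2$,

$$\operatorname{osc}(u;J)^p\le C(p,b)\,|J|^{b-2}\iint_{J\times J}|u(x)-u(y)|^p|x-y|^{-b}\,dx\,dy. \tag{1}$$

Taking $p=2q$, $b=4-q$ gives the first of the following inequalities, and the boundedness of $u$ gives the second:

$$S_q(w)\le CI_q\,w^2,\qquad S_{q+\beta}(w)\le(Cw)^\beta S_q(w)\quad(\beta>0). \tag{2}$$

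Conversely, $\int|u(x+w)-u(x)|^{2q}dx\le Cw^{1-q}S_q(w)$, and the left side is bounded. Hence

$$I_q<\infty\quad\text{if}\quad S_q(w)=O(w^{2+\beta})\text{ as }w\to0,\text{ for some }\beta>0. \tag{3}$$

The next assumption is needed only for the last part of the main theorem.

**(2.4) ASSUMPTION.** Either $q^*=1$, or $1<q^*<2$ and the finite limit

$$\tau(q)=\lim_{w\to0}\log S_q(w)/\log w$$

exists for all $q$ in a neighborhood of $q^*$.

**(2.5) DEFORMATIONS.** A *deformation* is an odd, continuously differentiable function $\Phi$ with $|\Phi'-1|\le\frac12$. We put

$$g_\Phi=c_\Phi^{-1}\,g\circ\Phi,\qquad c_\Phi=\int g\circ\Phi\in[\tfrac23,2].$$

The image and the inverse image of a $w$-cell are each covered by three $w$-cells. Thus $S_q$ changes only by a bounded factor, and $g_\Phi$ has the same $q^*$ as $g$. Assumptions (2.2) and (2.4) also pass from $g$ to $g_\Phi$.

Fix $\varepsilon\in(0,\frac12]$. Fix a continuously differentiable $\chi$ with $0\le\chi\le1$ and $|\chi'|\le5$, equal to 1 on $[-\frac23,\frac23]$ and to 0 outside $(-1,1)$. Let $U_{lj}$ be independent with density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The *random deformation* is the odd function given for $x\ge0$ by

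$$\Phi(x)=x+\sum_{l\ge1}a_l\sum_{j\ge2}U_{lj}\,\chi(2^lx-j),\qquad a_l=\frac{\varepsilon\,2^{-l}}{20\,l^2}. \tag{1}$$

We call $l$ the *level* of $U_{lj}$, and say that $U_{lj}$ is *attached* to $x$ if $|2^lx-j|<1$. At most two variables of each level are attached to a point. Consequently $|\Phi'-1|\le\varepsilon$, and the levels $l,l+1,\dots$ together move no point by more than $2^{-l}/10$. The law of $\Phi$ depends neither on $g$ nor on $n$.

## 3. Preliminary results

We use the standard fact that the squared Hellinger distance $\int(p_1^{1/2}-p_2^{1/2})^2$ between the laws of two Poisson processes with intensities $\lambda_1,\lambda_2$ is at most $\min\{2,\int(\lambda_1^{1/2}-\lambda_2^{1/2})^2\}$.

**(3.1) LEMMA.** *Let $\lambda$ be a random nonnegative, even, absolutely continuous function, with $\int\lambda$ and $\int|\lambda'|$ bounded by a constant. Given $\lambda$, let $N$ be a Poisson process with intensity $\lambda$. Write $\langle\cdot\rangle$ for conditional expectation given $N$, and $P_t$ for the law of $N$ shifted by $t$. Then, with $0/0=0$,*

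$$\|P_t-P_0\|\le|t|\,\mathcal I^{1/2},\qquad \mathcal I=E\int\frac{\langle\lambda'(x)\rangle^2}{\langle\lambda(x)\rangle}\,dx .$$

PROOF. Suppose $\mathcal I<\infty$. On configurations of $k$ points, $N$ has the density

$$p_k(y)=E\Big[\exp\Big(-\int\lambda\Big)\prod_{i=1}^k\lambda(y_i)\Big]$$

with respect to $dy/k!$. By the Schwarz inequality,

$$\|P_t-P_0\|\le|t|\sum_k\frac1{k!}\int\Big|\sum_i\partial_ip_k\Big|\le|t|\Big(\sum_k\frac1{k!}\int\frac{(\sum_i\partial_ip_k)^2}{p_k}\Big)^{1/2}.$$

Since $p_{k+1}(x,y)=p_k(y)\langle\lambda(x)\rangle$, the diagonal terms of the square add up to $\mathcal I$. The other terms integrate to zero, because $p_k$ is even in each coordinate. ∎

**(3.2) THEOREM.** *Let $g$ be as in Assumption (2.2), let $q^*<q<2$, and let $\Phi$ be the random deformation. Let $P_{n,\theta}$ be the law of a process which, given $\Phi$, is Poisson with intensity $3n\,g(\Phi(x-\theta))$. Then, uniformly in $\theta,\theta'$,*

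$$\|P_{n,\theta}-P_{n,\theta'}\|\le Cn^{q/2}|\theta-\theta'|+o(1).$$

PROOF. (i) *Reduction.* Choose $\beta>0$ with $q-\beta>q^*$. By (2.3.2),

$$S_q(w)\le Cw^{2+\beta}. \tag{1}$$

Convolve $u$ with a smooth even probability density of small support. This increases none of $I_{q-\beta}$, $\sup u$ and $\int u^2$, so (1) holds with the same $C$. Then replace the result by $x\mapsto u(\max(|x|,w_0))$, where $w_0=n^{-q/2}$. This increases no oscillation. By (1), the squared $L_2$ norm of the second change is at most $Cw_0^{(2+\beta)/q}=o(n^{-1})$. The first change can be made equally small.

The laws $P_{n,\theta}$ thus change by $o(1)$. We may therefore assume that $u$ is Lipschitz continuous, has $u'\in L_2$, is constant on $[-w_0,w_0]$ and satisfies (1), and that $g=u^2$ has $\int g\le C$. No constant below depends on the Lipschitz constant. With $\gamma=g\circ\Phi$, Lemma (3.1) reduces the assertion to

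$$nE\int_0^\infty\frac{\langle\gamma'(x)\rangle^2}{\langle\gamma(x)\rangle}\,dx\le Cn^q. \tag{2}$$

(ii) *Averaging over the fine levels.* Fix $x>0$ and suppress it in the notation. Let $l_0$ be the least $l\ge1$ with $2^lx\ge2$; we consider only $l\ge l_0$. Let $\mathscr U_l$ be generated by the variables of level less than $l$, and let $\Phi_l$ be the corresponding partial sum of (2.5.1). Put

$$\gamma_l=E(\gamma\mid\mathscr U_l),\qquad\gamma_l'=E(\gamma'\mid\mathscr U_l).$$

Let $W_l$ be the closed interval with center $\Phi_l(x)$ and radius $4\cdot2^{-l}$. These intervals decrease with $l$, and $\Phi(y)\in W_l$ whenever $|y-x|\le2\cdot2^{-l}$. Define the $\mathscr U_l$-measurable quantities

$$o_l=\operatorname{osc}(u;W_l),\qquad M_l=\sup_{W_l}u,\qquad h_l=n2^{-l}o_l^2 .$$

Let $j$ be an integer nearest to $2^lx$. Then $\Phi(x)$ is $a_lU_{lj}$ plus a term free of $U_{lj}$, and $\Phi'(x)$ is free of $U_{lj}$. Integration by parts in this variable gives

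$$\gamma_l'=E(\gamma\zeta\mid\mathscr U_l),\qquad\zeta=-a_l^{-1}\Phi'(x)\,(\varphi'/\varphi)(U_{lj}). \tag{3}$$

Given $\mathscr U_l$, the variable $\zeta$ has mean zero and second moment at most $Ca_l^{-2}$. Also $0\le\gamma-\inf_{W_l}g\le2o_l\gamma^{1/2}$. Therefore

$$|\gamma_l'|\le Ca_l^{-1}o_l\,\gamma_l^{1/2}. \tag{4}$$

(iii) *The denominator.* Call the level $l$ *safe* if at least one of the following holds:

(A) $o_l\le M_l/2$;

(B) $n2^{-l}M_l^2\le1$, and $N$ has no point within $2\cdot2^{-l}$ of $x$ or of $-x$.

Each condition is inherited by all higher levels, and almost surely (B) holds eventually. Let $L$ be the first safe level. The event $\{L\le l\}$ is determined by $\mathscr U_l$ and $N$. We claim that

$$\langle1_{\{L\le l\}}\gamma_l\rangle\le C\langle\gamma\rangle. \tag{5}$$

Under (A) we have $\gamma_l\le4\gamma$. Under (B), condition on $N$ and on all variables except those of level at least $l$ attached to $x$. The excepted variables do not affect the intensity at any point of $N$, and they change its integral by at most $3n\cdot8\cdot2^{-l}M_l^2\le24$. Their conditional law is therefore at least $\exp(-24)$ times their unconditional law. So the conditional mean of $\gamma$ is at least $\exp(-24)\gamma_l$. This proves (5).

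(iv) *The numerator.* By the convergence theorem for bounded martingales,

$$\langle\gamma'\rangle=\sum_{l\ge l_0}(A_l+B_l),\qquad A_l=\langle1_{\{L=l\}}\gamma'_l\rangle,\quad B_l=\langle1_{\{L\le l\}}(\gamma'_{l+1}-\gamma'_l)\rangle .$$

We show that

$$E\,\frac{A_{l+1}^2+B_l^2}{\langle\gamma\rangle}\le Ca_l^{-2}\,E\big[o_l^2\min(1,h_l)\big]. \tag{6}$$

By (4), (5) and the Schwarz inequality,

$$A_{l+1}^2\le Ca_l^{-2}\langle1_{\{L>l\}}o_l^2\rangle\langle\gamma\rangle.$$

If (A) fails at level $l$, then $n2^{-l}M_l^2\le4h_l$. The conditional probability, given $\mathscr U_l$, that (B) also fails is then at most $C\min(1,h_l)$. This disposes of $A_{l+1}$.

For $B_l$, let $V$ be the vector of the variables of level $l$ attached to $x$, and let $\mathscr O$ be generated by all the other variables. Let $p_0$ be the density of $V$, and $p$ its conditional density given $\mathscr O$ and $N$. Put $D^2=\int(p^{1/2}-p_0^{1/2})^2$.

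Given $\mathscr U_l$, the quantities $\gamma_{l+1}$ and $\gamma'_{l+1}$ are functions of $V$, with $p_0$-means $\gamma_l$ and $\gamma_l'$. By (4),

$$\big|E(\gamma'_{l+1}-\gamma'_l\mid\mathscr O,N)\big|=\Big|\int\gamma'_{l+1}(p-p_0)\Big|\le Ca_l^{-1}o_lD\Big(\int\gamma_{l+1}(p+p_0)\Big)^{1/2}.$$

The Schwarz inequality, with (5) at levels $l$ and $l+1$, gives

$$B_l^2\le Ca_l^{-2}\langle o_l^2D^2\rangle\langle\gamma\rangle.$$

Now $E(D^2\mid\mathscr O)$ is the squared Hellinger distance between the conditional law of $(V,N)$ given $\mathscr O$ and the product of its marginals. By convexity it is at most the largest squared Hellinger distance between the Poisson laws belonging to two values of $V$. This is at most $\min(2,24h_l)$, and (6) follows.

(v) *Summation.* For $1\le q\le2$ we have $h\min(1,h)\le h^q$. Multiply (6) by $n$ and integrate over the $x$ with $l_0(x)\le l$. Since $W_l$ is covered by nine $2^{-l}$-cells and $\Phi_l'\ge\frac12$, the result is at most

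$$Ca_l^{-2}\,2^lE\int h_l^q\,dx\le Cl^44^ln^qS_q(2^{-l})\le Cl^42^{-l\beta}n^q .$$

The square roots of these bounds have sum at most $Cn^{q/2}$.

Only the term $A_{l_0}$ remains. If $x\ge1$, then $l_0=1$ and $\gamma_1$ is nonrandom. By (3) and (5),

$$A_1^2/\langle\gamma\rangle\le C\gamma_1'^2/\gamma_1\le CE\gamma\zeta^2.$$

The integral of $\gamma$ over the $x$ belonging to a given $j$ is at most $2\int_{j/2-1}^{j/2+1}g$, whatever $\Phi$ is. So these $x$ contribute at most $Cn$.

If $l_0=l\ge2$, then $2\le2^lx<4$ and $W_l\subset[-10\cdot2^{-l},10\cdot2^{-l}]$. These $x$ contribute nothing if $10\cdot2^{-l}\le w_0$. By (1), (4) and (5), the total for the other $l$ is at most

$$Cn\sum_{2^l<10/w_0}l^44^l\,2^{-l(2+\beta)/q}\le Cn\,w_0^{2/q-2}=Cn^q .$$

The Minkowski inequality now gives (2). ∎

**(3.3) NOTATION.** In the rest of this section $1<q<q^*$ and $0<\eta<(q-1)/4$. With a pair $(w,\delta)$ we associate

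$$h=w\delta^2,\qquad K=h^{-\eta},\qquad v=w/K,\qquad k=k(w,\delta).$$

The pair is *rich* if $k\ge w^2h^{-q}$. Then $k\ge1$, and so $h\le Cw$. A rich pair is *clean* if also

$$k(v,\delta/300)\le k/\log^3(1/h).$$

Two further notions refer to an arbitrary density, with law $G$. A $w$-cell is a *$(v,\delta)$-rise* if it contains points $a,b$ such that every value of the square root of the density on $[b-3v,b+3v]$ exceeds every value on $[a-3v,a+3v]$ by at least $\delta$. Further,

$$\mu(s)=\sup_J\big(G(J+s)^{1/2}-G(J)^{1/2}\big)^2,$$

the supremum being over all intervals. The function $\mu^{1/2}$ is even and subadditive. Taking half-lines for $J$ gives $\mu(s)^{1/2}\ge\frac12\sup_xG(x,x+|s|]$. Hence, for all $g_\Phi$ and with one constant,

$$\mu(s)\ge c\min(s^2,1). \tag{1}$$

**(3.4) LEMMA.** *There are clean pairs with arbitrarily small $h$. If Assumption (2.4) holds, then for fixed $\eta<(q^*-1)/4$ one can choose $q$ arbitrarily near $q^*$, and $\nu>0$, so that all pairs with $h=w^\nu$ and $w$ small are clean.*

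PROOF. (i) Suppose no pair with small $w$ is rich, and take $q<q'<q^*$. Group the cells according to the dyadic size of $w\operatorname{osc}^2$, which is at most $Cw$. This gives $S_{q'}(w)\le Cw^{2+q'-q}$. By (2.3.3), $I_{q'}<\infty$, a contradiction. So there are rich pairs with arbitrarily small $h$.

If such a pair is not clean, replace it by $(v,\delta/300)$. The new pair is rich, since $K^{2-q}\ge300^{2q}\log^3(1/h)$ for small $h$. Each replacement divides $\delta$ by 300 and divides $w$ by at least the initial value of $K$. But all rich pairs satisfy $\delta\le Cw^H$, where $H$ is a Hölder exponent of $u$. If initially $K^H>300$, the process must stop, and it stops at a clean pair.

(ii) The function $\tau$ is concave by Hölder's inequality, and $\tau(q+\beta)\ge\tau(q)+\beta$ by (2.3.2). By (2.3.3), it follows that $\tau(q)<2$ for $q<q^*$. Choose $q<q^*<q_1<2$ such that $\tau'(q)$ exists and $q_1-q<\eta(2-q_1)$. Choose $\sigma>0$ with $2q\sigma<2-\tau(q)$, and put $\nu=\tau'(q)+\sigma$.

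The cells with $w\operatorname{osc}^2>w^{\nu-2\sigma}$ contribute at most $w^{-\beta(\nu-2\sigma)}S_{q+\beta}(w)$ to $S_q(w)$. Those with $w\operatorname{osc}^2<w^\nu$ contribute at most $w^{\beta\nu}S_{q-\beta}(w)$. For a small fixed $\beta$, both amounts are $o(S_q(w))$. Thus, for $h=w^\nu$ and $w$ small,

$$k\ge w^{\tau(q)-q(\nu-2\sigma)+o(1)}\ge w^2h^{-q}.$$

Finally, by (2.3.2),

$$k(v,\delta/300)\le Cv^2(v\delta^2)^{-q_1}\le Ch^{\eta(2-q_1)-(q_1-q)}\,k,$$

so the pair is clean. ∎

**(3.5) LEMMA.** *Let $(w,\delta)$ be clean, with $h$ sufficiently small.*

(a) *For every deformation $\Phi$, at least $k/4$ of the $w$-cells are $(v,\delta/6)$-rises of $g_\Phi$.*

(b) *For the random deformation, with probability at least $1-h$, the density $g_\Phi$ satisfies*

$$\mu(s)\ge hK^{-6}\qquad\text{for all }s\ge v. \tag{1}$$

(c) *For the pairs in the second assertion of Lemma (3.4), $g$ itself satisfies (1).*

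PROOF. (a) Put $\tilde u=g_\Phi^{1/2}$ and $\tilde\delta=\delta/(3c_\Phi^{1/2})$. Call a $w$-cell *active* if $\tilde u$ oscillates on it by at least $\tilde\delta$. By the covering property in (2.5), at least $k/3$ cells are active.

Call a $w$-cell *bad* if it contains the center of an interval of length $6v$ on which $\tilde u$ oscillates by at least $\tilde\delta/10$. The image of that interval is covered by ten $v$-cells, and on one of them $u$ oscillates by at least $\delta/300$. One $v$-cell accounts for at most two bad cells. So there are at most $2k/\log^3(1/h)$ bad cells. An active cell which is not bad is a rise, with gap $0.8\tilde\delta\ge\delta/6$. This proves (a).

Each rise has probability at least $v\delta^2/36$, so $k\le CK/h$. For use below we note that

$$(Kw)^2\le K^2kh^q\le Ch^{q-1-3\eta}\to0. \tag{2}$$

(b) Choose $l$ with $Kw\le2^{-l}<2Kw$. By (2), $l\ge1$, and $l\le C\log(1/h)$ since $h\le Cw$. Hence $w/a_l\to0$. Let $M=\lceil\log^2(1/h)\rceil$.

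Suppose (1) fails at $s$. By (3.3.1), $s<1$. Let $t$ be the least multiple of $s$ which is at least $5\cdot2^{-l}$. Then $t\le2$ and $t/s\le11K^2$. For $i\le M$, subadditivity gives

$$\mu(it)^{1/2}\le11MK^{-1}h^{1/2}\le v^{1/2}\tilde\delta/10 .$$

At least $k/6$ active cells lie in $[0,\infty)$. At most $CMk/\log^3(1/h)=o(k)$ of them have a translate by some $it$, $0\le i\le M$, which meets a bad cell. Take one of the others, and points $a,b$ in it with $\tilde u(b)-\tilde u(a)\ge\tilde\delta$.

If $y$ lies in no bad cell, the root mean square of $\tilde u$ over $[y,y+v]$ is within $\tilde\delta/10$ of $\tilde u(y)$. So shifting $a$ or $b$ by $it$ changes $\tilde u$ by at most $0.3\tilde\delta$. Consequently there is a number $z\in[0,\sup u]$ such that

$$u(\Phi(a+it))<z<u(\Phi(b+it)),\qquad i=1,\dots,M, \tag{3}$$

and each inequality holds with a margin of $\delta/15$.

We next reduce the choices of $(a,b,t,z)$ to a fixed finite set. We have $u(\Phi(b))\ge\delta/3\ge h^{1/2}/3$. Since $u$ is Hölder continuous and $\int u^2=1$, the set $\{u\ge h^{1/2}/3\}$ meets at most $h^{-C}$ unit cells. Also $|\Phi(b)-b|\le1$. By Hölder continuity and the margin, the four numbers can be rounded to a grid of mesh $h^C$ without violating (3). So (3) holds for one of at most $h^{-C}$ nonrandom quadruples with

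$$a,b\ge0,\qquad|a-b|\le2w,\qquad t\ge4\cdot2^{-l}.$$

Fix such a quadruple and condition on all levels other than $l$. The $M$ events in (3) then depend on disjoint sets of variables, and so are independent. For a given $i$ there is a $j\ge2$ with $\chi(2^ly-j)=1$ both at $y=a+it$ and at $y=b+it$. Given all variables except $U_{lj}$, the two images are $A+a_lU_{lj}$ and $B+a_lU_{lj}$, where $|A-B|\le3w$. The $L_1$ distance of their laws is at most $Cw/a_l=o(1)$. The two inequalities in (3) require the images to lie in disjoint sets, so one of the inequalities has probability at most $\frac34$.

Therefore (1) fails with probability at most $h^{-C}(\frac34)^M\le h$.

(c) For $s$ bounded away from zero use (3.3.1). For small $s\ge v$ there is a pair $(w',\delta')$ of the same family with $w'\ge w$ and $v'=s$. By (a), applied to the identity, it has a rise, with points $a,b$. There is an integer $i$ with $|i|\le K'+1$ and $|a+is-b|\le s$. Comparison of $[a,a+s]$ with its shift by $is$ gives

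$$(K'+1)\,\mu(s)^{1/2}\ge s^{1/2}\delta'/6 .$$

Hence $\mu(s)\ge c\,h'^{\,1+3\eta}\ge c\,h^{1+3\eta}\ge hK^{-6}$. ∎

## 4. The main result

**(4.1) THEOREM.** *Let $g$ be an even, uniformly Hölder continuous density, and let $\Phi$ be the random deformation, with any $\varepsilon\in(0,\frac12]$. Let the observations be as in Assumption (2.2), with error density $g_\Phi$.*

(a) *Suppose $q^*<2$ and $r>q^*/2$. Let $f(x)=x-\theta$, with $\theta$ uniform on $[0,1]$ and independent of $\Phi$. Then every procedure, even one depending on $g$ and $\varepsilon$, satisfies*

$$P\{|X_n-\theta|\le n^{-r}\}\to0,$$

*the probability being taken over $\Phi$, $\theta$ and the observations.*

(b) *Suppose $r<q^*/2$. There is an infinite set of sample sizes, depending only on $g$ and $r$, along which the procedure (4.2) satisfies*

$$n^r(X_n-\theta)\to0\quad\text{in probability}, \tag{1}$$

*for almost every $\Phi$ and every $f$ obeying Assumption (2.1).*

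(c) *Suppose $r<q^*/2$ and Assumptions (2.1) and (2.4) hold. Then (1) holds along all sample sizes and for every deformation. In particular it holds when the error density is $g$ itself.*

**(4.2) THE PROCEDURE.** Parts (a) to (c) define an estimate $T$ of $f(x)$ from $4m$ observations at one point $x$. Put $\kappa=\log m$. Draw two independent Poisson numbers with mean $m$, and let $N_1,N_2$ be the counting measures of two disjoint groups of observations of these sizes. Set $T=0$ if there are not enough observations.

(a) *A first estimate.* Consider the numbers $y$ such that

$$|N_1(J)^{1/2}-N_1(2y-J)^{1/2}|\le2\kappa\qquad\text{for all intervals }J .$$

Let $[z-\rho,z+\rho]$ be the closed convex hull of this set. Set $T=0$ if the set is empty or unbounded.

(b) *Choice of steps.* Given $v$, write $F_N(y)=N([y,y+v])^{1/2}$. A *system of $k$ steps* consists of rational numbers $v>0$, $w$, $a_j,b_j,c_j$ and signs $\sigma_j$, $1\le j\le k$, such that

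$$v\ge2\rho,\qquad a_1>z+\rho,\qquad a_j<b_j\le a_j+w,\qquad b_j+v<a_{j+1},$$

and

$$\sigma_j(F_{N_1}(y)-c_j)<-2\kappa\ \text{ for }|y-a_j|\le v,\qquad\sigma_j(F_{N_1}(y)-c_j)>2\kappa\ \text{ for }|y-b_j|\le v .$$

Choose, in a fixed enumeration, the first system whose $wk^{-1/2}$ is at most twice the infimum. For $m\ge2$ the infimum is positive: $k$ is at most the number of points of $N_1$, and $w$ is at least their least spacing. If there is no system, or if $\rho\le\kappa wk^{-1/2}$, set $T=z$.

(c) *Averaging.* Otherwise put

$$R_j(N)=a_j+\int_{a_j}^{b_j}1\{\sigma_j(F_N(y)-c_j)<0\}\,dy .$$

With $N^z$ denoting the reflection of $N$ about $z$, set

$$T=z+\frac1{2k}\sum_{j=1}^k\big(R_j(N_2)-R_j(N_2^z)\big).$$

(d) *The recurrence relations.* There is one stage for each $m=2,4,8,\dots$. The stage first performs $m$ further steps of

$$\xi_{i+1}=\xi_i-i^{-1}\arctan Y(\xi_i),\qquad\xi_1=0,$$

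where $Y(\xi_i)$ is a new observation at $\xi_i$. Starting with $y_1$ equal to the current $\xi$, it then computes

$$y_{i+1}=y_i-2^{-i}\operatorname{sign}T_i,\qquad i=1,\dots,\log_2m,$$

where $T_i$ is the estimate (a)–(c) from $4m$ new observations at $y_i$. The estimate $X_n$ is the last $y$ of the last completed stage, and is 0 before any stage is completed.

**(4.3) PROOF OF THEOREM (4.1).** (i) *The error of $T$.* Let $\Delta=f(x)$, and let $G_\Delta$ be the law of an observation at $x$. Let $\Omega_i$ be the event that

$$|N_i(J)^{1/2}-(mG_\Delta(J))^{1/2}|\le\kappa\qquad\text{for all intervals }J .$$

By Chernoff's bound, a Poisson variable $Z$ satisfies $P\{|Z^{1/2}-(EZ)^{1/2}|\ge t\}\le2\exp(-t^2)$. Apply this to the intervals between quantiles of orders $j/m$. Every interval lies between two such intervals, possibly empty, whose expected counts differ from its own by at most 2. So $\Omega_i$ fails with probability at most $2(m+1)^2\exp(-(\kappa-2)^2)$.

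On $\Omega_1$ the number $\Delta$ is accepted in (4.2.a), so $|z-\Delta|\le\rho$. Every accepted $y$ satisfies

$$m\,\mu(2(y-\Delta))\le16\kappa^2. \tag{1}$$

On $\Omega_1\cap\Omega_2$, symmetry gives $|F_{N_2^\Delta}-F_{N_1}|\le2\kappa$. The integrand of $R_j(N_2^\Delta)$ is therefore 1 within $v$ of $a_j$ and 0 within $v$ of $b_j$. The process $N_2^z$ is $N_2^\Delta$ shifted by $2(z-\Delta)$, and this shift is at most $v$ in absolute value. It follows that $R_j(N_2^z)=R_j(N_2^\Delta)+2(z-\Delta)$. Thus, in case (4.2.c),

$$T-\Delta=\frac1{2k}\sum_j\big(R_j(N_2)-R_j(N_2^\Delta)\big).$$

Condition on $N_1$, with $\Omega_1$ holding. The intervals $[a_j,b_j+v]$ and their reflections about $\Delta$ are disjoint. So the summands are independent, symmetric and bounded by $w$. By Hoeffding's inequality, the right side exceeds $\kappa wk^{-1/2}$ in absolute value with probability at most $2\exp(-2\kappa^2)$.

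The observations run short only with exponentially small probability. For large $m$ we therefore have, with probability at least $1-m^{-1}$,

$$|T-\Delta|\le\min\big(\rho,\ 2\kappa\inf wk^{-1/2}\big), \tag{2}$$

the infimum being over all systems. By (1) and (3.3.1), $\rho\le C\kappa m^{-1/2}$. This is all we need if $q^*=1$.

(ii) *The case $q^*>1$.* Choose $r'$ with $\max(r,0)<r'<q^*/2$. Choose $\eta$, and then $q$, as in (3.3) and with

$$2r'(1+7\eta)<q.$$

Let $(w,\delta)$ be a clean pair with $h$ small, and suppose the error density satisfies (3.5.1). Let $K^7/h\le m<2K^7/h$. Then $m\mu(s)\ge K>16\kappa^2$ for $s\ge v$, and (1) gives $\rho\le v/2$.

If $k\le100$, this already yields $|T-\Delta|\le Cwk^{-1/2}$. Otherwise take the rises of Lemma (3.5.a) which lie in $[2w,\infty)$, and keep every third one. By symmetry at least $ck$ remain. Shift them by $\Delta$. On $\Omega_1$, the values of $F_{N_1}$ near the two distinguished points of a rise are separated by at least

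$$(mv)^{1/2}\delta/6-2\kappa\ge K^3/6-2\kappa>4\kappa .$$

After an arbitrarily small adjustment to rational values, these rises form a system of steps. In both cases (2) and the richness of the pair give

$$|T-\Delta|\le C\kappa wk^{-1/2}\le C\kappa h^{q/2}.$$

Consequently, for every $\Delta$,

$$P\{|T-\Delta|>m^{-r'}\}\le m^{-1}. \tag{3}$$

By Lemma (3.4) there is a sequence of clean pairs with $\sum h<\infty$. By Lemma (3.5.b) and the Borel–Cantelli lemma, for almost every $\Phi$ all but finitely many of them satisfy (3.5.1). So (3) holds eventually along a sequence of powers of two depending only on $g$ and $r$.

Under Assumption (2.4), apply the second assertion of Lemma (3.4) and Lemma (3.5.c) to the error density itself. Every small $h$ is then available, and (3) holds for all large $m$. By (i), the same is true if $q^*=1$.

(iii) *The recurrence relations.* The function $\psi(\Delta)=E\arctan(\Delta+V_1)$ is odd and strictly increasing. Given the past, the expectation of $(\xi_{i+1}-\theta)^2$ is at most

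$$(\xi_i-\theta)^2-2i^{-1}(\xi_i-\theta)\psi(f(\xi_i))+3i^{-2}.$$

By the theorem of Robbins and Siegmund (1971) on almost supermartingales, $|\xi_i-\theta|$ converges and $\sum i^{-1}(\xi_i-\theta)\psi(f(\xi_i))<\infty$, almost surely. Assumption (2.1) forces the limit to be zero.

Consider a stage for which (3) holds. With probability tending to one, $|y_1-\theta|\le1$ and every $T_i$ is within $m^{-r'}$ of $f(y_i)$. All $y_i$ are then within 2 of $\theta$. Take $d$ from Assumption (2.1) with $R=2$, and put $b=m^{-r'}/d$. The sign of $T_i$ is that of $y_i-\theta$ whenever $|y_i-\theta|>b$. By induction,

$$|y_i-\theta|\le b+2^{1-i}.$$

The stage thus ends with an error of at most $b+m^{-1}$. Its result is used as $X_n$ for values of $n$ between $m$ and $Cm\log m$. Since $r<r'<1$, parts (b) and (c) follow.

(iv) *The lower bound.* If $f(x)=x-\theta$, then, given $\Phi$ and $\theta$, the variables $x_i-Y_i=\theta-V_i$ are independent with density $g_\Phi(\cdot-\theta)$. Any procedure can be run from these variables.

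The process in Theorem (3.2) has, given $\Phi$, a Poisson number of points with mean at least $2n$. In random order they are independent with the same density. So, outside an event of probability $o(1)$, $X_n$ can be realized as a randomized function of that process.

Choose $q$ with $q^*<q<\min(2,2r)$. Put $t=n^{-r}$ and $A_n(\theta)=P_{n,\theta}\{|X_n-\theta|\le t\}$. Fix an integer $M$. The events $\{|X_n-\theta-3it|\le t\}$, $i=1,\dots,M$, are disjoint, and $n^{q/2}t\to0$. By Theorem (3.2),

$$\sum_{i=1}^MA_n(\theta+3it)\le1+o(1)$$

uniformly in $\theta$. Integration gives $\limsup\int_0^1A_n\le1/M$. As $M$ is arbitrary, (a) follows. ∎

## 5. Remarks and comments

**(5.1) WHEN KNOWLEDGE OF $g$ IMPROVES THE EXPONENT.** Let $\alpha$ be the supremum of the $a$ with $\int(u(x+t)-u(x))^2dx=O(t^a)$. Let $H$ be the supremum of the uniform Hölder exponents of $u$. Then

$$\frac2{1+2H}\le q^*\le1+\frac{2-\alpha}{1+2H}. \tag{1}$$

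Indeed, if $I_q<\infty$, then (2.3.2) gives $w\operatorname{osc}^2\le Cw^{2/q}$ on every cell, so $1+2H\ge2/q$. For the other inequality, bound $|u(x+t)-u(x)|^{2q-2}$ by the Hölder condition. This shows that $I_q<\infty$ if $q-3+\alpha+(2q-2)H>0$.

Now let $1<\alpha<2$. By (2.3.1) with $p=2$, we have $1+2H\ge\alpha$. If equality holds, both sides of (1) equal $2/\alpha$. Otherwise the right side is less than $2/\alpha$. In either case $q^*<2$, and we obtain the following.

*For $1<\alpha<2$, the best exponent $q^*/2$ of Theorem (4.1) equals the Hellinger exponent $1/\alpha$ if and only if $H=(\alpha-1)/2$. In all other cases it is smaller.*

**(5.2) EXAMPLES.** In each example $g$ has compact support and Assumption (2.4) holds. By (2.3.2) and (2.3.3), $q^*$ is then the solution of $\tau(q)=2$.

(a) Let $u$ be continuously differentiable except for finitely many cusps of the form $u(x_0)\pm|x-x_0|^H$, with $0<H<\frac12$. Then $\tau(q)=q(1+2H)$. The exponent is $1/(1+2H)=1/\alpha$, as for known $g$.

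(b) Let $\frac14<H<1$, and let $u$ be Hölder continuous of every order less than $H$. Suppose it oscillates by $w^{H+o(1)}$ on a fixed fraction of the $w$-cells in its support. Then $\tau(q)=q(1+2H)-1$, and the exponent is $3/(2+4H)$, against $1/\alpha=1/(2H)$. For the roughness of a Brownian path these numbers are $\frac34$ and 1.

(c) Let $\Lambda$ be the law on $[0,1]$ whose binary digits are independent and equal to one with probability $p$, where $0<p<\frac12$. Let $u(x)$ be proportional to $\Lambda(|x|,\infty)$. Then $q^*$ is the root in $(1,2)$ of

$$p^{2q}+(1-p)^{2q}=2^{q-2}.$$

**(5.3) ON THE INTEGRALS $I_q$.** They are powers of fractional Sobolev seminorms of $g^{1/2}$. If $u$ is continuously differentiable with compact support, then

$$6(q-1)I_q(g)\to4\int u'^2=I(g)\qquad\text{as }q\downarrow1 .$$

This follows by writing $I_q=2\int_0^1t^{3q-4}\int|t^{-1}(u(x+t)-u(x))|^{2q}\,dx\,dt$. It is a limit of the kind studied by Bourgain, Brezis and Mironescu (2001). Thus the Fisher information is the end point $q=1$ of the family, and Theorem (3.2) takes the place of the Cramér–Rao inequality. The function $\tau$ is a form of the scaling function of multifractal analysis; see Jaffard (1997).

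**(5.4) ON THE SOURCES OF THE METHOD.** The first estimate (4.2.a) is the interval test of Compton and Valiant (2025). The idea of hiding information by moving irregularities at random appears, for steps of a single size, in their lower bound. Mixing over a nuisance parameter to lower the information is an old device; cf. Bickel and Klaassen (1986). Part (4.2.c) averages midpoints of corresponding features on the two sides of the center. Wang and Gao (2026) average midpoints of corresponding quantiles.

**(5.5) ON WHAT IS NOT PROVED.** Without Assumption (2.4), the upper bound is claimed only along a subsequence and for almost every deformation. The irregularities of $g$ may be confined to widely separated scales. They may also be nearly periodic, so that the two sides match about a wrong center; Lemma (3.5.b) uses the deformation to exclude this.

If $q^*=2$, part (b) of the theorem gives every exponent below 1, but the best exponent is not determined. The restriction $q<2$ in Theorem (3.2) enters through (2.3.1) and through the inequality $h\min(1,h)\le h^q$. Discontinuous densities are not covered by Theorem (4.1), and we have not tried to make the search in (4.2.b) economical.
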